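\documentclass[10pt]{article}

\usepackage[paperwidth=7in, paperheight=10in, textwidth=5.25in, textheight=8.2in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{reduction}[theorem]{Reduction}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Proposition~\ref{prop:price}}

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Exchange}{\textsc{Exchange}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}

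\title{Store Less, Regret Little:\\ Online Learning over Matroids with Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the trade-off between memory and regret in online learning over a matroid. In each of $T$ rounds, the learner picks a base of a matroid of rank $k$ on $n$ elements, such as a set of $k$ items or a spanning tree, and collects the rewards that an oblivious adversary has placed on its elements. Standard algorithms store a number for every element. We show that $s$ words of memory suffice for $\tO(k\sqrt{nT/s})$ regret on every matroid, for every $s$ between $\Theta(k\log^2 T)$ and $n$. We also prove a matching lower bound, and show that regret is linear with fewer than $k/10$ bits. Both lower bounds hold already for sets of $k$ items and for spanning trees. This answers, for matroids, the question of Peng and Rubinstein about the trade-off for structured sets of experts. To our knowledge, a tight trade-off was known before only for the experts problem, which is the case $k = 1$. Our algorithm feeds a random subsample of its candidates to an exchange procedure, and uses the resulting base to put a price on every element, including those it has never seen. As an application, we get a $(1 - 1/e - \eps)$-approximate learner for monotone submodular rewards that stores only $O(\eps^{-1}k^2\log^2 T)$ words.
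\end{abstract}

\section{Introduction}

Many sequential decisions consist of choosing a small feasible subset of a very large collection. A recommender system fills $k$ slots from a catalogue, and a network protocol selects a spanning tree from the available links. In both examples the feasible choices are the bases of a matroid. When the rewards of the elements change arbitrarily from round to round, a natural goal is to have small \emph{regret}, that is, to earn almost as much as the best fixed base. For a matroid of rank $k$ on $n$ elements, regret $\tO(k\sqrt{T})$ over $T$ rounds can be achieved efficiently~\citep{KV05,KWK10,ABL14}.\footnote{The notation $\tO$ hides factors that are polynomial in $\log(nT)$.} However, the algorithms achieving it keep a score for each of the $n$ elements, even though $n$ may be larger than $k$ by many orders of magnitude. In contrast, streaming algorithms for optimizing one fixed objective over a matroid need only $O(k)$ memory~\citep{CK15,CGQ15,FKK18}. It is natural to ask whether a learner can be as frugal, and how much regret this costs.

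The memory required for small regret was first studied by~\citet{SWXZ22} for the experts problem, in which a single element is chosen in every round. They proved that a learner with memory $s$ has regret $\Omega(\sqrt{nT/s})$, and nearly matched this bound for inputs that arrive in a random order. \citet{PZ23} gave the first algorithm with sublinear memory and sublinear regret against an arbitrary oblivious adversary. \citet{PR23} then obtained regret $\tO(\sqrt{nT/s})$ for every $s$ that is at least polylogarithmic. They left open the trade-off for sets of experts that have additional structure or succinctly represented losses \citep[Section~1.2]{PR23}.

The bases of a matroid are a basic example with both features, and the above results say little about them. If every base is treated as an expert, then the number of experts can be as large as $\binom{n}{k}$, and the regret bound is vacuous unless $sT$ is exponential in $k$. If the matroid merely asks for one element from each of $k$ disjoint groups, then one can run a separate experts algorithm on every group, but general matroids do not decompose in this way. We are not aware of any earlier algorithm for general matroids, or even for spanning trees, that has $o(n)$ memory and regret $\poly(n)\cdot\sqrt{T}$. The right dependence on $k$ was also unknown from below: placing the hard instance of~\citet{SWXZ22} identically in each of $k$ groups of size $n/k$ only gives $\Omega(\sqrt{knT/s})$.

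\begin{table}
\caption{Memory and regret against an oblivious adversary, for $s \leq n$ and large $T$. Factors polynomial in $\log(nT)$ are omitted. The fourth row is obtained by treating every base as an expert.} \label{tbl:summary}
\begin{center}
\footnotesize
\begin{tabular}{llccl}
\toprule
\textbf{Bound} & \textbf{Matroid} & \textbf{Memory} & \textbf{Regret} & \textbf{Reference}\\
\midrule
Upper & Any & $n$ & $k\sqrt{T}$ & \citealp{KWK10}\\
Lower & $k = 1$ & $s$ & $\sqrt{nT/s}$ & \citealp{SWXZ22}\\
Upper & $k = 1$ & $s$ & $\sqrt{nT/s}$ & \citealp{PR23}\\
Upper & Any & $s \geq \poly(k)$ & $\poly(k)\sqrt{n^kT/s}$ & \citealp{PR23}\\
\midrule
Upper & Any & $s \geq k$ & $k\sqrt{nT/s}$ & This paper\\
Lower & Uniformly dense & $s$ & $k\sqrt{nT/s}$ & This paper\\
Lower & Uniformly dense & $k/10$ bits & $kT$ & This paper\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

In this paper, we close these gaps up to logarithmic factors (see Table~\ref{tbl:summary}). We give a learner that uses $s$ words of memory and has expected regret $O(k\sqrt{nT/s}\cdot\log(nT))$, for any $s$ between $\Theta(k\log^2 T)$ and $n$. The learner accesses the matroid only through an independence oracle, and reads at most $s$ of the $n$ rewards of each round. We then show that neither the regret nor the memory threshold can be improved by more than polylogarithmic factors, even by a learner that reads all the rewards and has unlimited computational power. For example, spanning trees of the complete graph on $v$ vertices can be learned in $\tO(v)$ memory, and for large $T$ the optimal regret with this much memory is $v^{3/2}\sqrt{T}$ up to polylogarithmic factors. Finally, we use our learner to maximize an adversarial sequence of monotone submodular functions. Here we get the approximation ratio $1 - 1/e - \eps$, while the number of stored words and the number of value queries per round are both independent of $n$.

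\subsection{Additional Related Work}

Our upper bounds assume an oblivious adversary. Some such assumption is necessary, because against an adaptive adversary roughly $\sqrt{n}$ memory is required for sublinear regret already when $k = 1$~\citep{PR23}. Recent work on the case $k = 1$ considers sliding windows and bandit feedback~\citep{BGWWZ26,BCC26}. For stochastic rewards, \citet{AW20} find the top $k$ arms of a stream while storing $O(k)$ arms, and \citet{CGL16} use random sampling to identify a good base of a matroid when memory is not restricted.

Online maximization of monotone submodular functions over a matroid, with the ratio $1 - 1/e$, was studied by~\citet{GKS14} and~\citet{HLS20}, and recently under bandit feedback by~\citet{WZ26}. These works do not aim at memory that is sublinear in $n$. Our result for submodular rewards is obtained by running our learner inside the online continuous greedy scheme of~\citet{GKS14}.

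\subsection{Our Technique}

Our starting point is the streaming algorithm of~\citet{FKK18}, which lets only a random subsample of the elements reach an exchange procedure. Its analysis reverses the order of events: it first asks what would happen to an element if it were sampled, and only then tosses the coin. We use both the subsampling and the reversal. Our learner keeps a small pool of randomly drawn candidates, and passes a small random fraction of them to an exchange procedure that maintains a weighted base $B$. This base gives every element a \emph{price}, which is the weight of the lightest member of $B$ that the element could replace. Candidates that are not heavier than their price are dropped. The subsample is large enough to keep the pool small, by the sampling argument of \citet{KKT95} and~\citet{K98}. It is also small enough that a typical candidate is never selected, and such a candidate has no effect on the prices. Thus, we can fix all the prices first, and only then decide at which times the elements of the optimal base were drawn as candidates of this kind.

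Several parts of this plan appear in the work on the experts problem. \citet{PZ23} analyze their algorithm by asking whether the best expert would be kept forever if it were drawn at a given time. \citet{PR23} use buffers at dyadic time scales, a randomly chosen set that filters the pool without being affected by the remaining ``passive'' experts, and an analysis by a walk between the time scales. We borrow all of these. The obstacle is the eviction rule. In both works an expert is evicted when other experts could have replaced it throughout its lifetime. In a matroid, the legal replacements for one element depend on the other $k - 1$ elements of the base, and these are themselves being replaced during overlapping periods. It is not clear how to combine such replacements into a feasible strategy.

Our main new ingredient is a way to avoid constructing replacements at all. A new candidate starts with a weight slightly below the current price of its element, and from then on accumulates its own rewards. In this way the $k$ weights of $B$ stand in for the forgotten history of all $n$ elements. The analysis then splits into two separate claims. First, the learner earns nearly the weight of the heaviest base in its final pool, because a candidate that enters below its price adds almost nothing to the relevant potential. Second, the final price of each \emph{single} element is nearly its total reward. A simple duality inequality joins the two claims. Related initializations are used in the Space-Saving algorithm~\citep{MAE05} and in the Fixed-Share algorithm~\citep{HW98}, and the same notion of price is used by~\citet{GJS21} for streaming matroid intersection.

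\section{Preliminaries}

Given a set $S$ and an element $u$, we write $S + u$ for $S \cup \{u\}$ and $S - u$ for $S \setminus \{u\}$. For a vector $r$ we write $r(S) = \sum_{u \in S} r(u)$, and for a real number $x$ we write $x_+ = \max\{x, 0\}$. For a set function $f$, let $f(u \mid S) = f(S + u) - f(S)$. The function $f$ is \emph{monotone} if these marginal values are non-negative, and \emph{submodular} if $f(u \mid S) \geq f(u \mid S')$ whenever $S \subseteq S'$ and $u \notin S'$.

Throughout the paper, $\cM = (\cN, \cI)$ is a matroid with $n$ elements and rank $k \geq 1$; see~\citet{S03} for background. A \emph{base} is an independent set of size $k$, and a \emph{circuit} is a minimal dependent set. A set $X$ \emph{spans} $u$ if $\rank(X + u) = \rank(X)$, and $\spn(X)$ is the set of the elements that $X$ spans. We assume that every singleton is independent, since other elements can be ignored. We use two standard facts. First, adding an element to a base creates a unique circuit, and removing any member of this circuit gives a base again. Second, a base of maximum weight is found by the \emph{greedy algorithm}, which scans the elements from heaviest to lightest and takes every element that is not spanned by the preceding ones.

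The matroid $\cM$ is \emph{uniformly dense} if $|X| \leq (n/k) \cdot \rank(X)$ for every $X \subseteq \cN$. The matroid whose bases are all the sets of size $k$ clearly has this property. So does the matroid of spanning trees of the complete graph on $k + 1$ vertices, since there $n/k = (k + 1)/2$, and a connected component with $j \leq k + 1$ vertices has rank $j - 1$ and at most $j(j-1)/2$ edges.

The learning problem has a known horizon $T \geq 2$. An adversary fixes reward vectors $r_1, \dotsc, r_T \in [0,1]^\cN$ in advance. In round $t$ the learner outputs a base $S_t$, and afterwards it may read coordinates of $r_t$. Its \emph{regret} is
\[
	\max_{\text{base } O} \; \sum_{t=1}^T r_t(O) - \bE\left[\sum_{t=1}^T r_t(S_t)\right]
	\enspace.
\]
A learner \emph{uses $b$ bits of memory} if the state that it carries from one round to the next always fits in $b$ bits. A \emph{word} consists of $\Theta(\log(nT))$ bits. Our lower bounds allow the learner unlimited working space within a round, and free access to the matroid, the round number and a random string. Our algorithms need no stored randomness, and their working space within a round is a constant number of real registers per stored word. We assume that they can sample from the Poisson and exponential distributions. We can now state our results.

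\begin{theorem} \label{thm:upper}
There is an absolute constant $C$ such that, for every matroid and every $s \geq Ck\log^2 T$, there is a learner that uses $s$ words of memory and has regret
\[
	O\big(k\sqrt{(1 + n/s)\,T} \cdot \log(nT)\big)
	\enspace.
\]
After finding one initial base, this learner reads at most $s$ rewards and makes $O(ks)$ independence queries per round.
\end{theorem}

\begin{theorem} \label{thm:lower}
Let $\cM$ be any uniformly dense matroid with $n \geq 5k$. For every learner that uses $b \geq 1$ bits of memory, there is a reward sequence on which its regret is at least $\frac{k}{176} \cdot \min\{T, \sqrt{nT/b}\}$. If $b \leq k/10$, then there is a reward sequence on which its regret is at least $kT/8$.
\end{theorem}

In our last result, the adversary fixes monotone submodular functions $f_1, \dotsc, f_T\colon 2^\cN \to [0,1]$, and the learner gets a value oracle for $f_t$ after it outputs $S_t$.

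\begin{theorem} \label{thm:submodular}
For every matroid and every $\eps \in (0,1)$, there is a learner that uses $O(\eps^{-1}k^2\log^2 T)$ words of memory and as many value queries per round, and guarantees
\[
	\bE\left[\sum_{t=1}^T f_t(S_t)\right]
	\geq
	\left(1 - \frac{1}{e} - \eps\right) \cdot \max_{O \in \cI} \sum_{t=1}^T f_t(O) - O\left(\frac{n\log(nT)}{\eps}\right)
	\enspace.
\]
\end{theorem}

\section{Algorithm} \label{sec:algorithm}

This section contains the proofs of Theorems~\ref{thm:upper} and~\ref{thm:submodular}. We assume that $T = 2^H$ for an integer $H \geq 1$. This can be arranged by appending rounds with zero rewards, which at most doubles $T$. For $0 < t < T$, let $\nu(t)$ be the largest $h$ such that $2^h$ divides $t$, and let $\nu(0) = H$. By \emph{time $t$} we mean the moment at which exactly $t$ rounds have been completed.

The algorithm stores \emph{copies}. A copy $c$ consists of an element $u_c \in \cN$ and a real weight $w_c$. Different copies of one element are treated as parallel elements, so any collection of copies forms a matroid. A collection $Q$ is \emph{spanning} if its rank is $k$. For such a collection, let $W(Q)$ be the maximum weight of a base contained in $Q$, let $Q_{\geq \theta} = \{c \in Q \mid w_c \geq \theta\}$, and define the \emph{price} of an element $u \in \cN$ by
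\[
	\pi_Q(u) = \max\{\theta \mid Q_{\geq \theta} \text{ spans } u\}
	\enspace.
\]
Prices do not decrease when copies are added to $Q$ or weights are raised, and $\pi_Q(u_c) \geq w_c$ for every $c \in Q$. If $B$ is a base, then $\pi_B(u)$ is the smallest weight of a copy of $B$ in the circuit that $u$ closes with $B$, and thus, it can be found with $k$ independence queries. The next observation relates the prices to $W$.

\begin{observation} \label{obs:duality}
Let $Q$ be a spanning collection of copies.
\begin{itemize}
	\item For every base $O$ of $\cM$, $\sum_{u \in O} \pi_Q(u) \leq W(Q)$.
	\item For every additional copy $c$, $W(Q + c) \leq W(Q) + (w_c - \pi_Q(u_c))_+$.
\end{itemize}
\end{observation}
\begin{proof}
Let $G$ be the base of $Q$ found by the greedy algorithm. For every $\theta$, it has exactly $\rank(Q_{\geq \theta})$ copies of weight at least $\theta$. The elements of $O$ whose price is at least $\theta$ are independent and spanned by $Q_{\geq \theta}$, so there are at most $\rank(Q_{\geq \theta})$ of them. Hence, for every $j$, the $j$-th largest price in $O$ is at most the $j$-th largest weight in $G$. Summing over $j$ gives the first part.

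For the second part, let $G'$ be a base of $Q + c$. Every $d \in G' - c$ obeys $w_d \leq \pi_Q(u_d)$. Thus, the weight of $G'$ is at most $\sum_{d \in G'} \pi_Q(u_d) + (w_c - \pi_Q(u_c))_+$. The elements of $G'$ form a base of $\cM$, so the first part bounds the sum by $W(Q)$.
\end{proof}

The base that determines our prices is updated by the standard exchange procedure, which appears as Algorithm~\ref{alg:exchange}. To \emph{offer} a copy $c$ to a base $B$ means to replace $B$ with $\Exchange(B, c)$.

\begin{algorithm}
\DontPrintSemicolon
\caption{\Exchange$(B, c)$} \label{alg:exchange}
Let $\Gamma$ be the unique circuit of $B + c$.\;
Let $d$ be a lightest copy of $\Gamma$, breaking ties by a fixed order of $\cN$.\;
\Return{$B + c - d$}.
\end{algorithm}

\begin{observation} \label{obs:exchange}
If the copies of a collection $F$ are offered one by one to a base $B$, then the result is a base $B' \subseteq B \cup F$ with $\pi_{B'} = \pi_{B \cup F}$.
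\end{observation}
\begin{proof}
Consider the union of the current base and the copies that are still to be offered. It starts as $B \cup F$ and ends as $B'$. Each offer deletes from it one copy $d$, which is spanned by the remaining copies $\Gamma - d$. All of these are at least as heavy as $d$, and therefore, for every $\theta$, the deletion does not change the span of the copies of weight at least $\theta$.
\end{proof}

Our learner is Algorithm~\ref{alg:actual}. Its parameters are a sampling rate $m \in [1, n]$ and a learning rate $\eta \in [1/T, 1]$, and we set
\[
	q = \frac{1}{2H}
	\qquad\text{and}\qquad
	\lambda = \left\lceil \frac{\ln(2mT)}{\eta} \right\rceil
	\enspace.
\]
The learner keeps a base $B$ and buffers $Q_0, \dotsc, Q_H$, whose union we call the \emph{pool}. Every $2^h$ rounds, the copies of $Q_h$ are \emph{examined}. An examined copy is offered to $B$ with probability $q$. Otherwise, it \emph{survives} and moves to a higher buffer if it is heavier than its price, and it is \emph{dropped} if it is not. The emptied buffers are then filled with new copies, each of which starts $\lambda$ below its price. To choose its action, the learner follows the perturbed leader~\citep{KV05} within the pool.

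\begin{algorithm}
\DontPrintSemicolon
\caption{\textsc{Sample-and-Price}: Learning over a Matroid} \label{alg:actual}
Let $B$ be an arbitrary base with all weights $0$, and let $Q_0, \dotsc, Q_H \gets \varnothing$.\;
\For{$t = 0$ \KwTo $T - 1$}
{
	\If{$t > 0$}
	{
		Let $X \gets Q_0 \cup \dotsb \cup Q_{\nu(t)}$, and empty these buffers.\;
		Let $F$ contain every copy of $X$ independently with probability $q$.\;
		Offer the copies of $F$ to $B$, sorted by element and then by weight.\;
		Add $\{c \in X \setminus F \mid w_c > \pi_B(u_c)\}$ to $Q_{\nu(t) + 1}$.\;
	}
	\For{$h = 0$ \KwTo $\nu(t)$}
	{
		Draw a $\mathrm{Poisson}(m)$ number of independent uniform elements of $\cN$.\;
		For every drawn element $u$, add to $Q_h$ a copy of $u$ of weight $\pi_B(u) - \lambda$.\;
	}
	For every copy $c$ of the pool, draw a fresh exponential variable $z_c$ of mean $1/\eta$.\;
	Output as $S_{t+1}$ the elements of the base of the pool maximizing $\sum_c (w_c + z_c)$.\;
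	For every copy $c$ of the pool, update $w_c \gets w_c + r_{t+1}(u_c)$.\;
}
\end{algorithm}

For $0 \leq t < T$, let $P_t$ be the pool, with its weights, when $S_{t+1}$ is chosen. Let $P_T$ be the pool after the last update of the weights. We begin by showing that the pool stays small.

\begin{lemma} \label{lem:size}
There is a number $K = O(mH + kH^2)$, depending only on $m$, $k$ and $H$, such that with probability at least $1 - 1/T$ the pool never contains more than $K$ copies.
\end{lemma}
\begin{proof}
Consider the examination at some fixed time, condition on everything that happened before it, and let $Y$ be the number of its survivors. Scan $X$ from heaviest to lightest, and reveal whether a copy belongs to $F$ only when the scan reaches it. Call a copy \emph{open} if it is not spanned by the copies that were put in $F$ earlier in the scan. If $c$ is not open, then $F_{\geq w_c}$ spans it. By Observation~\ref{obs:exchange}, its price after the offers is then at least $w_c$, so it does not survive. Every open copy joins $F$ with probability $q$, and if it does, then the rank of $F$ grows. After this has happened $k$ times there are no further open copies. Thus, $Y$ is stochastically dominated by the number of failures before the $k$-th success in independent trials with success probability $q$. This number is a sum of $k$ independent geometric variables, and hence,
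\begin{equation} \label{eq:survivors}
	\bE\big[2^{qY/2}\big]
	\leq
	\bE\big[(1 + q/2)^Y\big]
	\leq
	\left(\frac{q}{1 - (1 - q)(1 + q/2)}\right)^k
	=
	\left(\frac{2}{1 + q}\right)^k
	\leq
	2^k
	\enspace,
\end{equation}
where the first inequality holds since $2^x \leq 1 + x$ for $x \in [0,1]$.

Now fix $0 \leq t < T$. The buffer $Q_h$ was last emptied and refilled at the largest multiple of $2^h$ that does not exceed $t$. Since then, it could receive survivors only at a time $t'$ with $\nu(t') = h - 1$. There is at most one such time, and there is none for $h = 0$. Therefore, $P_t$ consists of $B$, of $H + 1$ batches of new copies, and of the survivors of at most $H$ examinations whose times are determined by $t$.

Let $Y'$ be the total number of these survivors. Applying Inequality~\eqref{eq:survivors} to the examinations one after another gives $\bE[2^{qY'/2}] \leq 2^{kH}$. The total number $Y''$ of the new copies is a Poisson variable of mean $m(H + 1)$, so $\bE[2^{Y''}] = e^{m(H+1)} \leq 2^{2m(H+1)}$. By Markov's inequality, each of the events
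\[
	Y' \geq 4H(kH + 2H + 1)
	\qquad\text{and}\qquad
	Y'' \geq 2m(H + 1) + 2H + 1
\]
has probability at most $2^{-2H-1} = 1/(2T^2)$. Let $K$ be $k$ plus the sum of these two thresholds. An examination can only shrink the pool, so a union bound over $t$ completes the proof.
\end{proof}

Lemma~\ref{lem:size} allows us to turn Algorithm~\ref{alg:actual} into a learner with a worst case memory bound.

\begin{reduction} \label{red:memory}
At the cost of an additional term of $2k$ in the guarantee of Theorem~\ref{thm:raw} below, Algorithm~\ref{alg:actual} can be implemented so that it always uses $O(K)$ words of memory, reads at most $K$ rewards per round and makes $O(kK)$ independence queries per round.
\end{reduction}
\begin{proof}
Round every reward down to a multiple of $1/T$. This lowers the total reward of any base by at most $k$, and the true reward of the learner is at least its rounded reward. The prices $\pi_B$ start at $0$ and never decrease, and by induction no weight exceeds $t$ at time $t$. Thus, every weight is a multiple of $1/T$ in $[-\lambda, T]$, and a copy can be stored in $O(1)$ words. Next, if the pool is ever about to exceed $K$ copies, let the learner output the current base $B$ in all the remaining rounds. By Lemma~\ref{lem:size}, this costs at most $kT \cdot (1/T) = k$ in expectation. Finally, an offer or a price computation takes $O(k)$ independence queries, and the greedy algorithm finds $S_{t+1}$ with at most $K$ queries.
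\end{proof}

From now on we analyze Algorithm~\ref{alg:actual} as it is written, with no limit on the size of the pool. A new copy receives an initial weight that it has not earned. The following lemma shows that the learner, nevertheless, earns almost the entire weight of the heaviest base of its final pool. The proof uses the smoothed maximum as a potential, as in~\citet{ALST14}.

\begin{lemma} \label{lem:earn}
$\bE[W(P_T)] \leq e^\eta \cdot \bE\big[\sum_{t=1}^T r_t(S_t)\big] + (k + 1)/\eta$.
\end{lemma}
\begin{proof}
For a spanning collection $Q$, let $Q^z$ be obtained by adding an independent exponential variable $z_c$ of mean $1/\eta$ to the weight of every copy $c$, and let $\Psi(Q) = \bE_z[W(Q^z)]$. The initial base has potential $k/\eta$, and $\Psi(P_T) \geq W(P_T)$. The perturbations drawn by the algorithm have no effect on the pool. Thus, we may fix the entire evolution of the pool, and follow the potential through the three kinds of changes that the pool undergoes.

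An examination only moves copies within the pool or deletes them, and the pool remains spanning. Therefore, it does not increase $\Psi$.

Consider next the insertion of a new copy $c$ into the current pool $Q$. Since $B \subseteq Q$ and the perturbations are non-negative, $\pi_{Q^z}(u_c) \geq \pi_B(u_c) = w_c + \lambda$. The second part of Observation~\ref{obs:duality}, applied to the perturbed weights, now gives
\[
	\Psi(Q + c) - \Psi(Q)
	\leq
	\bE[(z_c - \lambda)_+]
	=
	\frac{e^{-\eta\lambda}}{\eta}
	\leq
	\frac{1}{2mT\eta}
	\enspace.
\]
The expected number of insertions is $m\sum_{h=0}^H T/2^h \leq 2mT$. Hence, all the insertions together add at most $1/\eta$ to the potential in expectation.

Finally, consider the addition of the rewards $r_{t+1}$ to $P_t$. Use the same perturbations before and after the addition, and let $G$ and $G'$ be the heaviest perturbed bases before and after it. There are no ties with probability $1$. Fix a copy $c \in P_t$ and the perturbations of all the other copies. Let $\theta$ be the largest value such that $c$ is spanned by the other copies whose perturbed weight before the addition is at least $\theta$, and let $\theta = -\infty$ if there is no such value. By the greedy algorithm, $c \in G$ exactly when $w_c + z_c > \theta$. The addition can only raise this threshold, and it raises $w_c$ by at most $1$. Thus, $c \in G'$ implies $w_c + 1 + z_c > \theta$. Since $\Pr[z_c > y - 1] \leq e^\eta \cdot \Pr[z_c > y]$ for every $y$, we get $\Pr[c \in G'] \leq e^\eta \cdot \Pr[c \in G]$. Before the addition, $G'$ was no heavier than $G$, and so the increase in the potential is at most
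\[
	\sum_{c \in P_t} r_{t+1}(u_c) \cdot \Pr[c \in G']
	\leq
	e^\eta \cdot \sum_{c \in P_t} r_{t+1}(u_c) \cdot \Pr[c \in G]
	=
	e^\eta \cdot \bE_z[r_{t+1}(S_{t+1})]
	\enspace.
\]
The lemma follows by adding up all the changes and taking the expectation over the evolution of the pool.
\end{proof}

It remains to compare $W(P_T)$ with the reward of the best base. By Observation~\ref{obs:duality}, this can be done one element at a time. The next proposition states that the final price of an element nearly covers its total reward, although the algorithm might have ignored this element in almost all the rounds.

\begin{proposition} \label{prop:price}
For every element $u \in \cN$, $\bE[\pi_{P_T}(u)] \geq \sum_{t=1}^T r_t(u) - \lambda(1 + 4n/m)$.
\end{proposition}

We postpone the proof of Proposition~\ref{prop:price} to Section~\ref{ssc:price}, and first derive our upper bounds from it.

\begin{theorem} \label{thm:raw}
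For every base $O$, Algorithm~\ref{alg:actual} obeys
\[
	\bE\left[\sum_{t=1}^T r_t(S_t)\right]
	\geq
	(1 - \eta) \cdot \sum_{t=1}^T r_t(O) - k\lambda\left(1 + \frac{4n}{m}\right) - \frac{k + 1}{\eta}
	\enspace.
\]
\end{theorem}
\begin{proof}
We have
\begin{align*}
	e^\eta \cdot \bE\left[\sum_{t=1}^T r_t(S_t)\right] + \frac{k + 1}{\eta}
	\geq{} &
	\bE[W(P_T)]
	\geq
	\sum_{u \in O} \bE[\pi_{P_T}(u)]\\
	\geq{} &
	\sum_{t=1}^T r_t(O) - k\lambda\left(1 + \frac{4n}{m}\right)
	\enspace,
\end{align*}
where the three inequalities are due to Lemma~\ref{lem:earn}, Observation~\ref{obs:duality} and Proposition~\ref{prop:price}, respectively. Now rearrange, and use $1 - \eta \leq e^{-\eta} \leq 1$.
\end{proof}

Since $m \leq n$ and $\eta \leq 1$, the additive terms of Theorem~\ref{thm:raw} and Reduction~\ref{red:memory} sum to
\begin{equation} \label{eq:delta}
	\Delta = O\left(\frac{kn\log(nT)}{m\eta}\right)
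	\enspace.
\end{equation}
Our result for linear rewards now follows by choosing the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:size} and Reduction~\ref{red:memory}, the number of stored words and the number of rewards read per round are at most $C'(mH + kH^2)$ for some absolute constant $C'$. Let $m = \min\{n, s/(2C'H)\}$. If $C$ is large enough, then $m \geq 1$ and $C'kH^2 \leq s/2$. Thus, both numbers are at most $s$, and $O(ks)$ independence queries are made per round.

Let $\eta = \sqrt{n\ln(2nT)/(mT)}$. If $\eta \leq 1$, then Theorem~\ref{thm:raw} and Equation~\eqref{eq:delta} bound the regret by $\eta kT + \Delta = O(\eta kT)$. If $\eta > 1$, then playing any fixed base has regret at most $kT \leq \eta kT$. Since $n/m = O((1 + n/s)\log T)$, in both cases the regret is $O(k\sqrt{(1 + n/s)T} \cdot \log(nT))$.
\end{proof}

For submodular rewards we also need the following known property of swap rounding.

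\begin{lemma}[\citealp{CVZ10}] \label{lem:swap}
Let $x$ be the average of the characteristic vectors of $L$ given bases, and let $R(x)$ contain every element $u$ independently with probability $x(u)$. Swap rounding outputs a random base $S$ such that $\bE[f(S)] \geq \bE[f(R(x))]$ for every monotone submodular function $f$. It does not access $f$, and works by exchanging elements between the given bases.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:submodular}]
It suffices to obtain the ratio $1 - 1/e - 2\eps$, and we may assume $\eps \geq 1/T$ since otherwise the guarantee is trivial. Run $L = \lceil k/\eps \rceil$ instances of the learner of Reduction~\ref{red:memory}, with independent randomness and with $m = k$ and $\eta = \eps$. In round $t$ they propose bases $S_t^1, \dotsc, S_t^L$, and we output the base $S_t$ that Lemma~\ref{lem:swap} produces from them. Then, we set $R_t^0 = \varnothing$, and obtain $R_t^j$ by adding to $R_t^{j-1}$ every element of $S_t^j$ independently with probability $1/L$. Instance $j$ gets the rewards $r_t^j(u) = f_t(u \mid R_t^{j-1}) \in [0,1]$, which we evaluate only for the elements that it reads. The memory and the number of value queries per round are both $O(LK) = O(\eps^{-1}k^2\log^2 T)$.

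Let $O$ be a base maximizing $\sum_t f_t(O)$, and denote this maximum by $OPT$. By monotonicity, no independent set is better. Let $\varphi_j = \sum_t \bE[f_t(R_t^j)]$. The entire reward sequence of instance $j$ is determined by the instances that precede it and by the subsampling of their bases. Hence, it is independent of the randomness of instance $j$, and we may condition on it and apply Theorem~\ref{thm:raw}. This gives
\[
	\bE\left[\sum_{t=1}^T r_t^j(S_t^j)\right]
	\geq
	(1 - \eps) \cdot \bE\left[\sum_{t=1}^T r_t^j(O)\right] - \Delta
	\geq
	(1 - \eps)(OPT - \varphi_{j-1}) - \Delta
	\enspace,
\]
where $\Delta = O(\eps^{-1}n\log(nT))$ by Equation~\eqref{eq:delta}, and the second inequality holds since submodularity and monotonicity imply $r_t^j(O) \geq f_t(O) - f_t(R_t^{j-1})$.

Each element of $S_t^j$ is the only one sampled from this base with probability $\gamma = L^{-1}(1 - 1/L)^{k-1}$, and $(1 - \eps)/L \leq \gamma \leq 1/L$. These $k$ events are disjoint, and outside of them the value does not decrease. Therefore,
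\[
	\varphi_j - \varphi_{j-1}
	\geq
	\gamma \cdot \bE\left[\sum_{t=1}^T r_t^j(S_t^j)\right]
	\geq
	\gamma(1 - \eps)(OPT - \varphi_{j-1}) - \gamma\Delta
	\enspace.
\]
Unrolling this recursion and using $\varphi_0 \geq 0$, we get
\begin{align*}
	OPT - \varphi_L
	\leq{} &
	(1 - \gamma(1 - \eps))^L \cdot OPT + L\gamma\Delta\\
	\leq{} &
	e^{-(1 - \eps)^2} \cdot OPT + \Delta
	\leq
	(1/e + 2\eps) \cdot OPT + \Delta
	\enspace.
\end{align*}
Finally, fix the bases proposed in round $t$. An element that appears in $i$ of them belongs to $R_t^L$ with probability $1 - (1 - 1/L)^i \leq i/L$, independently of the other elements. Monotonicity and Lemma~\ref{lem:swap} now yield $\sum_t \bE[f_t(S_t)] \geq \varphi_L$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:price}} \label{ssc:price}

For convenience, we repeat the statement that we have to prove.

\begin{restated}
For every element $u \in \cN$, $\bE[\pi_{P_T}(u)] \geq \sum_{t=1}^T r_t(u) - \lambda(1 + 4n/m)$.
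\end{restated}

A \emph{slot} is a pair $(t, h)$ with $0 \leq t < T$ and $0 \leq h \leq \nu(t)$, and $h$ is its \emph{level}. The new copies that are put in $Q_h$ at time $t$ are said to be \emph{born} in this slot. For $t < T$, let $\pi_t$ denote the function $\pi_B$ after the offers made at time $t$. It is used at this time both to test the examined copies and to initialize the new ones. Let $\pi_T$ denote $\pi_B$ at the end of the last round. By Observation~\ref{obs:exchange} and the non-negativity of the rewards,
\begin{equation} \label{eq:monotone}
	0 = \pi_0(u) \leq \pi_1(u) \leq \dotsb \leq \pi_T(u) \leq \pi_{P_T}(u)
	\qquad \forall\; u \in \cN
	\enspace.
\end{equation}

Our first step is to change the order in which the randomness is revealed. A survivor always moves to a higher buffer, and $Q_H$ is never examined, so a copy is examined at most $H$ times. We may therefore imagine that every copy tosses $H$ coins with success probability $q$ when it is born, and that it joins $F$ in its $i$-th examination exactly when its $i$-th coin is a success. Call a copy \emph{passive} if all its coins fail, and \emph{active} otherwise. A copy is passive with probability $(1 - q)^H \geq 1/2$. Algorithm~\ref{alg:analysis} generates the pools by handling all the active copies before it draws any passive copy.

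\begin{algorithm}
\DontPrintSemicolon
\caption{Evolution of the Pool (Analysis Version)} \label{alg:analysis}
For every slot, draw the active copies born in it, together with their coins.\;
Run Algorithm~\ref{alg:actual} with these copies alone, and record $\pi_0, \dotsc, \pi_T$.\;
For every slot and element $u$, draw an independent $\mathrm{Poisson}((1 - q)^H m/n)$ number of passive copies of $u$ born in this slot.\;
Start each passive copy of $u$ born at time $t$ with weight $\pi_t(u) - \lambda$. Let it accumulate rewards, and drop it at the first time $t'$ at which it is examined and its weight is at most $\pi_{t'}(u)$.\;
\end{algorithm}

\begin{observation} \label{obs:analysis}
The pools and prices of Algorithms~\ref{alg:actual} and~\ref{alg:analysis} have the same joint distribution.
\end{observation}
\begin{proof}
Classify the copies of Algorithm~\ref{alg:actual} by their slot, their element and the outcomes of their coins. By the splitting property of the Poisson distribution, the sizes of the classes are independent Poisson variables. In particular, the births of passive copies are independent of the births and coins of the active copies, and they are distributed as in Algorithm~\ref{alg:analysis}.

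The base $B$ is affected only by the rewards and by the offered copies, and a passive copy is never offered. The weight and the fate of a copy in a buffer depend only on its class, the rewards and the prices. Thus, by induction on time, deleting all the passive copies changes neither $B$ nor any active copy. Given the prices, Algorithm~\ref{alg:actual} treats the passive copies as the last line of Algorithm~\ref{alg:analysis} does.
\end{proof}

Fix the element $u$, and condition on the outcome of the first two lines of Algorithm~\ref{alg:analysis}. The prices $\pi_0, \dotsc, \pi_T$ are now fixed, while the passive copies are still random. Call a slot \emph{occupied} if a passive copy of $u$ is born in it. The slots are occupied independently, and each of them is unoccupied with probability at most $e^{-m/(2n)}$.

Let $r(t, t'] = \sum_{i = t+1}^{t'} r_i(u)$. A passive copy of $u$ born in slot $(t, h)$ would be examined at the times
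\[
	t_1 = t + 2^h, \qquad t_2 = t_1 + 2^{\nu(t_1)}, \qquad t_3 = t_2 + 2^{\nu(t_2)}, \qquad \dotsc
\]
that are smaller than $T$, until it is dropped. This happens at the first $t_i < T$ for which
\begin{equation} \label{eq:drop}
	\pi_t(u) - \lambda + r(t, t_i] \leq \pi_{t_i}(u)
	\enspace.
\end{equation}
We denote this time by $d(t, h)$ if it exists, and otherwise, we call the slot \emph{lasting}. These definitions depend only on the prices and the rewards, and not on whether the slot is occupied. Note that the slot $(0, H)$ is lasting. Moreover, $\nu(t_i)$ increases with $i$, and $t_1$ is a multiple of $2^h$, and even of $2^{h+1}$ when $t > 0$ and $h = \nu(t)$. Hence, every slot that is not lasting obeys
\begin{equation} \label{eq:level}
	\nu(d(t, h)) \geq h, \quad\text{with strict inequality if } h = \nu(t)
	\enspace.
\end{equation}

We now define a walk on the slots, which is a variant of the walk of~\citet{PR23}. It starts at $(0, H)$, and from a slot $(t, h)$ it makes one of three moves.
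\begin{itemize}
	\item If the slot is not lasting, then the walk \emph{jumps} to $(d, \nu(d))$, where $d = d(t, h)$.
	\item If the slot is lasting and $h > 0$, then the walk \emph{descends} to $(t, h - 1)$.
	\item If the slot is lasting and $h = 0$, then the walk \emph{advances} to time $t + 1$. It ends if $t + 1 = T$, and otherwise it continues from $(t + 1, \nu(t + 1))$.
\end{itemize}
Every move either increases the time, or keeps the time and decreases the level. Thus, the walk visits no slot twice, and it eventually ends. The walk is also determined by our conditioning. We \emph{cut} it when it first reaches a slot that is both lasting and occupied. Let $J$, $D$ and $A$ be the numbers of jumps, descents and advances made before the cut, or in the entire walk if it is never cut.

\begin{lemma} \label{lem:moves}
$J \leq 2D$ always holds, and $\bE[D + A] \leq 2n/m$.
\end{lemma}
\begin{proof}
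A slot $(t, h)$ with $h < \nu(t)$ can be entered only by a descent, so at most $D$ jumps start at such slots. Every other jump raises the level by Inequality~\eqref{eq:level}. The level starts at its maximum possible value $H$, a descent lowers it by one, and no other move lowers it. Hence, there are also at most $D$ jumps of this second kind.

Descents and advances are exactly the moves made from lasting slots. Thus, $D + A \geq j$ requires the walk to contain at least $j$ lasting slots, the first $j$ of which are all unoccupied. Since these slots are fixed and distinct,
\[
	\bE[D + A]
	\leq
	\sum_{j \geq 1} e^{-jm/(2n)}
	=
	\frac{1}{e^{m/(2n)} - 1}
	\leq
	\frac{2n}{m}
	\enspace.
	\qedhere
\]
\end{proof}

\begin{lemma} \label{lem:deficit}
$r(0, T] - \pi_{P_T}(u) \leq \lambda J + A + \lambda$ always holds.
\end{lemma}
\begin{proof}
We follow the deficit $g(t) = r(0, t] - \pi_t(u)$ along the walk. Initially, $g(0) = 0$. A jump increases the deficit by at most $\lambda$ due to Inequality~\eqref{eq:drop}, a descent does not change it, and an advance increases it by at most $1$ due to Inequality~\eqref{eq:monotone}. If the walk is never cut, then it reaches time $T$, and Inequality~\eqref{eq:monotone} gives $r(0, T] - \pi_{P_T}(u) \leq g(T) \leq \lambda J + A$.

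Otherwise, the walk is cut at a slot $(t, h)$, and $g(t) \leq \lambda J + A$. Since this slot is occupied and lasting, a passive copy of $u$ is born in it and belongs to $P_T$. The price of $u$ in $P_T$ is at least the final weight of this copy, and therefore,
\[
	\pi_{P_T}(u)
	\geq
	\pi_t(u) - \lambda + r(t, T]
	=
	r(0, T] - g(t) - \lambda
	\enspace.
	\qedhere
\]
\end{proof}

Since $\lambda \geq 1$, the last two lemmas imply
\[
	r(0, T] - \bE[\pi_{P_T}(u)]
	\leq
	\lambda + 2\lambda \cdot \bE[D + A]
	\leq
	\lambda\left(1 + \frac{4n}{m}\right)
	\enspace.
\]
This bound holds for every outcome on which we have conditioned, so it also holds without the conditioning. Proposition~\ref{prop:price} now follows from Observation~\ref{obs:analysis}.

\section{Lower Bound} \label{sec:lower}

We now turn to Theorem~\ref{thm:lower}. Let $\cM$ be uniformly dense, let $\rho = k/n \leq 1/5$, and let $V$ be a hidden set that contains every element independently with probability $\rho$. We use random reward sequences that favor the elements of $V$. It suffices to bound the expected regret on such a sequence, and so we may fix the random string of the learner and assume that it is deterministic. Let $Z_t$ be its state after round $t$, where $Z_0$ is a constant, and let $Z = (Z_0, \dotsc, Z_T)$. Then, $S_t$ is determined by $Z_{t-1}$, and $Z_t$ is determined by $Z_{t-1}$ and $r_t$. The next observation shows that, in expectation, some base contains at least $k/2$ elements of $V$.

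\begin{observation} \label{obs:rank}
$\bE[\rank(V)] \geq k/2$.
\end{observation}
\begin{proof}
An element $u \in V$ that is not spanned by $V - u$ belongs to every maximal independent subset of $V$. Since $V - u$ is independent of the event $u \in V$,
\[
	\bE[\rank(V)]
	\geq
	\rho \cdot \sum_{u \in \cN} \Pr[u \notin \spn(V - u)]
	\geq
	\rho \cdot \bE\big[n - |\spn(V)|\big]
	\geq
	k - \bE[\rank(V)]
	\enspace,
\]
where the last inequality applies the uniform density of $\cM$ to $\spn(V)$.
\end{proof}

For the first part of the theorem, fix $\eps \in (0, 1/4]$. Given $V$, let all the rewards $r_t(u)$ be independent Bernoulli variables, of mean $1/2 + \eps$ if $u \in V$ and of mean $1/2$ otherwise. Let $\delta_u$ be the total variation distance between the distributions of $Z$ given $u \in V$ and given $u \notin V$. The following lemma shows that the states reveal little about a typical element. Its proof combines a strong data processing inequality with a direct sum argument, following~\citet{SD15}, \citet{BGMNW16} and~\citet{SWXZ22}. Since we condition on $V$, a single budget of $bT$ bits has to serve all the hidden elements together.

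\begin{lemma} \label{lem:information}
$\sum_{u \in \cN} \delta_u^2 \leq 7\eps^2 bT$.
\end{lemma}
\begin{proof}
We measure information in nats. Fix an element $u$, a round $t$, and values for $V - u$ and $Z_{<t} = (Z_0, \dotsc, Z_{t-1})$. Let $\mu_0$ and $\mu_1$ be the distributions of $Z_t$ when $r_t(u)$ is set to $0$ and to $1$, respectively. The distribution of $Z_t$ is $\mu = (\mu_0 + \mu_1)/2$ if $u \notin V$, and it is $\mu' = \mu + \eps(\mu_1 - \mu_0)$ if $u \in V$. Note that $\mu' \geq (1 - 2\eps)\mu \geq \mu/2$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, and summing over the support of $\mu$, we get
\[
	\KL(\mu \,\|\, \mu')
	\leq
	\sum_y \frac{(\mu(y) - \mu'(y))^2}{\mu'(y)}
	\leq
	2\eps^2 \cdot \sum_y \frac{(\mu_1(y) - \mu_0(y))^2}{\mu(y)}
	\enspace.
\]
If $u \notin V$, then $r_t(u)$ is a fair coin, and its mean given $Z_t = y$ differs from $1/2$ by $|\mu_1(y) - \mu_0(y)|/(4\mu(y))$. By Pinsker's inequality, the mutual information between $Z_t$ and $r_t(u)$ in this case is at least
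\[
	\sum_y \mu(y) \cdot 2\left(\frac{\mu_1(y) - \mu_0(y)}{4\mu(y)}\right)^2
	=
	\frac{1}{8} \cdot \sum_y \frac{(\mu_1(y) - \mu_0(y))^2}{\mu(y)}
	\enspace.
\]
Thus, $\KL(\mu \,\|\, \mu')$ is at most $16\eps^2$ times this mutual information.

Let $\kappa_u$ be the divergence of the distribution of $(V - u, Z)$ given $u \notin V$ from its distribution given $u \in V$. The set $V - u$ has the same distribution in both cases. Hence, the chain rule writes $\kappa_u$ as the sum over $t$ of the above divergences, averaged over $V - u$ and $Z_{<t}$ under the condition $u \notin V$. Therefore,
\begin{align*}
	2\delta_u^2
	\leq
	\kappa_u
	\leq{} &
	16\eps^2 \cdot \sum_{t=1}^T I(Z_t ; r_t(u) \mid Z_{<t}, V, \{u \notin V\})\\
	\leq{} &
	20\eps^2 \cdot \sum_{t=1}^T I(Z_t ; r_t(u) \mid Z_{<t}, V)
	\enspace,
\end{align*}
where the first inequality is Pinsker's, and the last one holds since mutual information is non-negative and $\Pr[u \notin V] \geq 4/5$. The coordinates of $r_t$ are independent given $Z_{<t}$ and $V$, which implies
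\[
	\sum_{u \in \cN} I(Z_t ; r_t(u) \mid Z_{<t}, V)
	\leq
	I(Z_t ; r_t \mid Z_{<t}, V)
	\leq
	b\ln 2
	\enspace.
\]
The lemma follows from the last two displays because $10\ln 2 < 7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\eps = \frac{1}{22} \cdot \min\{1, \sqrt{n/(bT)}\}$. By Lemma~\ref{lem:information} and the Cauchy--Schwarz inequality, $\sum_u \delta_u \leq n\sqrt{7}/22 \leq n/8$. Since $S_t$ is determined by $Z$, for every round $t$ we have
\begin{align*}
	\bE\big[|S_t \cap V|\big]
	={} &
	\rho \cdot \sum_{u \in \cN} \Pr[u \in S_t \mid u \in V]
	\leq
	\rho \cdot \sum_{u \in \cN} \big(\Pr[u \in S_t \mid u \notin V] + \delta_u\big)\\
	\leq{} &
	\frac{\rho}{1 - \rho} \cdot \sum_{u \in \cN} \Pr[u \in S_t] + \frac{\rho n}{8}
	\leq
	\frac{k}{4} + \frac{k}{8}
	=
	\frac{3k}{8}
	\enspace.
\end{align*}
Given $V$, the vector $r_t$ is independent of $S_t$, so the expected total reward of the learner is at most $kT/2 + 3\eps kT/8$. By Observation~\ref{obs:rank}, a base that extends a maximal independent subset of $V$ has an expected total reward of at least $kT/2 + \eps kT/2$. Thus, the expected regret is at least
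\[
	\frac{\eps kT}{8} = \frac{k}{176} \cdot \min\big\{T, \sqrt{nT/b}\big\}
	\enspace.
\]

Assume now that $b \leq k/10$, and let every $r_t$ be the characteristic vector of $V$. In round $t$ the learner outputs one of at most $2^b$ bases, one for each state, and this list does not depend on $V$. Every fixed base $S$ obeys $\bE[2^{|S \cap V|}] = (1 + \rho)^k$. By Jensen's inequality,
\[
	\bE\big[|S_t \cap V|\big]
	\leq
	\log_2 \bE\big[2^{|S_t \cap V|}\big]
	\leq
	\log_2\big(2^b(1 + \rho)^k\big)
	\leq
	\frac{k}{10} + k\log_2\frac{6}{5}
	\leq
	\frac{3k}{8}
	\enspace.
\]
The best base earns $\rank(V)$ in every round, so Observation~\ref{obs:rank} shows that the expected regret is at least $kT/8$.
\end{proof}

\section{Conclusion}

We have shown that learning over a matroid against an oblivious adversary requires roughly as much memory as storing a single base. Above this threshold, and up to memory $n$, the optimal worst case regret with memory $s$ is $k \cdot \min\{T, \sqrt{nT/s}\}$ up to polylogarithmic factors. The algorithm achieving it summarizes the past by one weighted base, which only a random subsample of the candidates may change. Three questions remain open: the exact logarithmic factors, whether the memory in Theorem~\ref{thm:submodular} can be made nearly linear in $k$, and the trade-off for matchings and matroid intersections, where a new element can lower the prices of other elements.

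\end{document}
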